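# On Polynomial Exact Penalty Functions and Their Stationary Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider inequality constrained polynomial programs of any degree with a compact feasible set and linearly independent active gradients. For each such program and each $\delta>0$, we construct a coercive polynomial of degree four whose global minimizers give exactly the global solutions. Below a prescribed level, its local minimizers give exactly the local solutions, and each stationary point either gives a Kuhn–Tucker point or is a strict saddle giving a point within $\delta$ of one. Under an extended Mangasarian–Fromovitz condition, no restriction on the level is needed. For a given program, the number of variables is $O(\log\log(1/\delta))$. This order is optimal among coercive penalty functions that are polynomials of bounded degree in the variables and the data. Moreover, for a certain convex program in one variable, no coercive polynomial with rational coefficients attains $\delta=0$.

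**Key Words.** Nonlinear programming, exact penalty functions, augmented Lagrangian functions, polynomial optimization, spurious stationary points.

## 1. Introduction

An exact penalty function replaces a nonlinear program by one unconstrained problem. Since unconstrained methods search for stationary points, one wants these, as well as the minimizers, to be meaningful for the original program. For the problem of minimizing $f(x)$ subject to $h(x)=0$, Di Pillo and Grippo (Ref. 1) introduced

$$S(x,\lambda)=f+\lambda^Th+(1/\epsilon)\|h\|^2+\|M(\nabla f+\nabla h\,\lambda)\|^2. \tag{1}$$

With $M=\sqrt\alpha I$ and quadratic data, $S$ is a polynomial of degree at most four.

Inequalities force a choice. Squared slack variables keep the function polynomial, but they create stationary points with multipliers of the wrong sign. For example, a regular constrained maximizer is stationary for all values of the parameters. The alternative is to minimize over the slacks explicitly (Refs. 2–4). Vinante and Pintos (Ref. 4) did so for $M=\sqrt\alpha I$ and studied the stationary points in a compact set when $\alpha$ and $\epsilon/\alpha$ are small. Their function is only piecewise polynomial, and in several of their experiments it was unbounded below.

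Later exact augmented Lagrangians control the level sets by barrier terms (Refs. 5–6), and are not polynomial either. Quartic formulations are known for quadratic programs on the simplex (Ref. 7), but they rest on squared variables and have spurious stationary points. Ref. 8 reduces the search for approximate Kuhn–Tucker (K–T) points to the search for approximate stationary points, but this is a black-box reduction and does not produce an exact penalty function.

In this paper, we determine how far a polynomial can go. Suppose that the feasible set is compact and the active gradients are linearly independent. We construct a coercive quartic that is exact for global solutions and, below a prescribed level, for local solutions. Its remaining stationary points below that level lie, in the original variables, within $\delta$ of the K–T set. The error $\delta$ decreases doubly exponentially with the number of auxiliary variables. An extended Mangasarian–Fromovitz condition removes the restriction on the level. These results are collected in Theorem 4.3.

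The degree cannot be lowered, since a coercive polynomial of degree less than four is a strictly convex quadratic. In Section 5, we show that no coercive formula of bounded degree in the variables and the data converges faster than doubly exponentially. We also show that rational coefficients do not in general permit $\delta=0$.

The construction starts from (1) with the choices of Ref. 4 and replaces each squared slack by two chains of squarings. Such chains are standard in conic modeling (Ref. 9), and weighted squared residuals are used to simulate circuits in Ref. 10. Pairing a polynomial with its reflection recalls Newman's approximation of $|x|$ (Ref. 11).

## 2. Exact Quartic Penalty Function

We study the problem

(P) $\quad\min f(x)$, subject to $g(x)\le0$,

where $f:R^{n_0}\to R$ and $g:R^{n_0}\to R^m$ are polynomial. A point $x$ is a *$\delta$-K–T point* if, for some $\lambda$,

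$$\|\nabla f(x)+\nabla g(x)\lambda\|+\|\min(\lambda,-g(x))\|\le\delta,$$

with the minimum taken componentwise. In Sections 2–4, we assume the following.

(H1) The feasible set is nonempty and compact, and at each of its points the gradients of the active constraints are linearly independent.

Fix a compact box $X$ that contains the feasible set in its interior. The next condition is assumed only where stated. It holds, for example, for convex constraints with a Slater point.

(H2) For each $x\in X$, there is $x'\in X$ such that $\nabla g_j(x)^T(x'-x)<0$ whenever $g_j(x)\ge0$.

We first make the data quadratic. After an affine change of variables, $X=[-1,1]^{n_0}$. Suppose that the monomials of $f$ and $g$ can be formed with $T$ multiplications. For the $i$th multiplication, introduce a variable $y_i$ and the residual

$$e_i(x,y)=y_i-y'y''/(8T),$$

where the factors $y',y''$ are among $x_1,\dots,x_{n_0},y_1,\dots,y_{i-1}$. The system $e=0$ has a unique solution $y(x)$, and $|y_i(x)|<1$ on $X$. There are affine maps with $f(x)=\tilde f(x,y(x))$ and $g(x)=\tilde g(x,y(x))$.

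Let $\Gamma$ exceed every $|\tilde g_j|$ on $[-1,1]^{n_0+T}$, let $\Omega>0$, and put

$$u=(x,y,t)\in R^n,\qquad n=n_0+T+m,\qquad h(u)=\big(\Omega e(x,y),\ \tilde g(x,y)+\Gamma(\mathbf 1-t)\big).$$

Writing $f$ again for $\tilde f$, we obtain

(Q) $\quad\min f(u)$, subject to $h(u)=0$, $u\in[-1,1]^n$.

Its feasible set is denoted by $F$.

**Lemma 2.1.** Problems (P) and (Q) have corresponding feasible points, objective values, K–T points and local solutions. Strict complementarity and second-order sufficiency also correspond. Furthermore:

(A1) No point of $F$ has a coordinate equal to $-1$. There is $\sigma>0$ such that

$$\|\nabla h(u)\lambda+\mu\|\ge\sigma\|(\lambda,\mu)\| \tag{2}$$

whenever $u\in F$ and $\mu$ is supported on $\{j:u_j=1\}$.

If (H2) holds and $\Omega$ is large enough, then in addition:

(A2) Every K–T point of the problem of minimizing $\|h\|^2$ on $[-1,1]^n$ belongs to $F$.

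**Proof.** The Jacobian of $h$ with respect to $(y,t)$ is triangular and nonsingular, and $\{h=0\}$ is the graph $y=y(x)$, $t=\mathbf 1+g(x)/\Gamma$. On $F$, only the bounds $t_j\le1$ can be active, and on the graph they read $g_j(x)\le0$. This gives the correspondences and the independence of the active gradients. Compactness then gives (2).

For (A2), let $u$ be a K–T point of $\|h\|^2$ on the cube. Put $\Delta=y-y(x)$ and $\rho=\tilde g+\Gamma(\mathbf 1-t)$. Optimality in $t$ gives $\rho=\max(\tilde g,0)$. On the cube, $\|\partial e/\partial y-I\|\le1/4$. Hence

$$\|e-\Delta\|\le\|\Delta\|/4,\qquad e^T(\partial e/\partial y)\Delta\ge(7/16)\|\Delta\|^2.$$

The derivative of $\|h\|^2$ in the feasible direction $(0,-\Delta,0)$ is nonnegative. Therefore $\Omega^2\|\Delta\|\le C\|\rho\|$, with $C$ independent of $\Omega$. In particular, $\rho=0$ implies $h=0$.

Suppose that such points with $\rho\ne0$ exist for a sequence $\Omega\to\infty$. Then $\Delta\to0$, so $y$ is eventually interior. Along a subsequence, $x\to\bar x$ and $(\Omega^2e,\rho)/\|\rho\|\to(\bar\omega,\bar\rho)$. At $(\bar x,y(\bar x))$, the $y$-gradient of $\bar\omega^Te+\bar\rho^T\tilde g$ vanishes. By the chain rule, its $x$-gradient equals $\nabla g(\bar x)\bar\rho$. Thus

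$$(\nabla g(\bar x)\bar\rho)^T(x'-\bar x)\ge0,\qquad\forall x'\in X.$$

But $\bar\rho$ is nonnegative, nonzero, and supported on $\{j:g_j(\bar x)\ge0\}$. This contradicts (H2). □

We fix $\Omega$ from now on, large enough for (A2) if (H2) is assumed.

Next, we describe the substitute for a squared slack in a constraint $\tau\le1$, where $\tau\ge0$. Let $k\ge4$ be an integer, and put

$$\eta=2^{-2^{k-2}},\qquad\omega_i=2^{k-i}\eta,\qquad\gamma_i=\eta\omega_i\ \ (i<k),\qquad\gamma_k=1/\eta.$$

Then $\eta\le1/16$, $\omega_i\le2^{-i}$, and $\sum_1^k\omega_i\gamma_i\le3/2$. The auxiliary vector is

$$z=(\theta,a_2,\dots,a_k,b_2,\dots,b_k,v)\in R^{2k},$$

and we set

$$a_1=1+\theta,\qquad b_1=1-\theta,\qquad a_{k+1}=1+(1-\tau)/\eta,\qquad b_{k+1}=1-v^2. \tag{3}$$

With $r_i=a_i^2-a_{i+1}$ and $s_i=b_i^2-b_{i+1}$, and for $K>0$, define

$$\ell=\sum_1^k\omega_i(r_i+s_i),\qquad W=\sum_1^k\frac{\omega_i}{\gamma_i}(r_i^2+s_i^2),\qquad\Phi(\tau,\mu,z)=\mu\ell+\frac K2W. \tag{4}$$

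When $W=0$, the slack $1-\tau$ equals $\eta[(1+\theta)^{2^k}-1]$. Its sign is enforced through the constraint $\eta(1-\theta)^{2^k}\le\eta$, whose own slack never exceeds $\eta$.

**Lemma 2.2.** Let $z^0=(0,1,\dots,1,0)$.

(i) We have $\ell^2\le3W$ and

$$\ell=\tau-1+\Sigma(z),\qquad\Sigma(z)=\eta v^2+\sum_1^k\omega_i\big[(a_i-1)^2+(b_i-1)^2\big]. \tag{5}$$

Here $\Sigma$ is a positive-definite quadratic form in $z-z^0$.

(ii) For $\tau\ge0$, the equation $W=0$ is solvable if and only if $\tau\le1$. Its solutions form two continuous branches over $[0,1]$, both equal to $z^0$ at $\tau=1$. At a solution with $\tau<1$, the Jacobian of $(r,s)$ with respect to $z$ is nonsingular.

**Proof.** The inequality in (i) is that of Cauchy–Schwarz. For (5), sum the identities

$$r_i=(a_i-1)^2+2(a_i-1)-(a_{i+1}-1)$$

and their analogues for $s_i$ with weights $\omega_i$, and use $a_1+b_1=2$.

If $W=0$, then $b_1^{2^k}=1-v^2\le1$. Hence $a_1\ge1$, $a_1^{2^k}=a_{k+1}$, and $\tau\le1$. Conversely, each $\tau\in[0,1]$ determines $a_1\in[1,2)$, then all $a_i,b_i$, and finally $v=\pm(1-b_1^{2^k})^{1/2}$. If $\tau<1$, then $v\ne0$. For a vector in the kernel of the Jacobian, the components along $a_k,\dots,a_2,\theta,b_2,\dots,b_k,v$ then vanish in succession. □

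Let $G$ bound $\|\nabla f\|$ on the cube, and fix $R>0$ with $R^2>(G/\sigma)^2+\sqrt n\,G/\sigma$. The variables of the penalty function are $u$, $\lambda\in R^{T+m}$, $\nu\in R^n$, and $z_0,\dots,z_n\in R^{2k}$. We use the abbreviations

$$\mu_j=\nu_j^2,\quad\tau_j=u_j^2\quad(1\le j\le n),\qquad\mu_0=0,\quad\tau_0=(\|\lambda\|^2+\|\nu\|^2)/R^2,$$

$$\mu=(\mu_1,\dots,\mu_n),\qquad w=\nabla f+\nabla h\,\lambda+\mu,\qquad H=\nabla^2_{uu}(f+\lambda^Th).$$

With $K=\epsilon^{-2}$, the penalty function is

$$V=f+\lambda^Th+\frac1\epsilon\|h\|^2+\alpha\|w\|^2+\sum_1^n\mu_j(1-u_j)^2+\frac12\sum_0^n\Phi(\tau_j,\mu_j,z_j). \tag{6}$$

We write $\ell_j,W_j,\Sigma_j$ for the quantities in the $j$th copy of $\Phi$.

The function $V$ is a polynomial of degree four in at most $3n+2k(n+1)$ variables. By (5), the quartic part of every term is nonnegative. The quartic part of $W_j$ vanishes only if $z_j=0$ and $\tau_j=0$. Thus the leading form of $V$ is positive definite, and $V$ is coercive for all $\alpha,\epsilon>0$.

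The parameters will be required to satisfy

$$0<\alpha\le c_0,\qquad0<\epsilon\le c_0\alpha,\qquad\eta\le\epsilon^3, \tag{7}$$

where $c_0$ is a small constant. Note that then $K\eta\le\epsilon$.

## 3. K–T Points and Stationary Points of V

We begin with the derivatives of $\Phi$. Put

$$p_i=\mu+Kr_i/\gamma_i,\qquad q_i=\mu+Ks_i/\gamma_i\qquad(1\le i\le k), \tag{8}$$

and $p_0=a_1p_1$, $q_0=b_1q_1$. Then $\partial\Phi/\partial\tau=p_k$, which we denote by $\pi$, and $\partial\Phi/\partial v=2\eta q_kv$. The condition $\nabla_z\Phi=0$ reads

$$p_{i-1}=a_ip_i,\quad q_{i-1}=b_iq_i\quad(1\le i\le k),\qquad p_0=q_0,\qquad q_kv=0. \tag{9}$$

A point is stationary for $V$ if and only if (9) holds in every copy of $\Phi$ and

$$(I+2\alpha H)w+(2/\epsilon)\nabla h\,h+d=0, \tag{10}$$

$$h+2\alpha\nabla h^Tw+\pi_0\lambda/R^2=0, \tag{11}$$

$$\nu_j\kappa_j=0\qquad(1\le j\le n), \tag{12}$$

where

$$d_j=(\pi_j-\mu_j)+(\pi_j+2\mu_j)(u_j-1), \tag{13}$$

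$$\kappa_j=\beta_j+2\alpha w_j+\pi_0/(2R^2),\qquad\beta_j=\ell_j/2+(1-u_j)^2.$$

A point is called a *lift* of $u$, or of the corresponding $x$, if $u$ is a K–T point of (Q), $(\lambda,\mu)$ are its multipliers, and $W_0=\dots=W_n=0$.

**Theorem 3.1.** Every K–T point $u$ of (Q) has a lift. Every lift is stationary for $V$ and satisfies $V=f(u)$.

**Proof.** By (2), the multipliers have norm at most $G/\sigma$, so $\tau_0<1$. Lemma 2.2 now provides the $z_j$. In the $j$th copy of $\Phi$, we have $p_i=q_i=\mu_j$ for $i\ge1$. Either $\mu_j=0$, or $u_j=1$ and $z_j=z^0$. In both cases (9) holds. Finally, $w$, $h$, $d$, $\pi_0$ and all $\ell_j$ vanish, and $\kappa_j=(1-u_j)^2$. This gives (10)–(12) and the value of $V$. □

The converse needs two lemmas. The first shows that the chains can support only a very small multiplier of the wrong sign.

**Lemma 3.1.** Let $\tau,\mu\ge0$ and $\nabla_z\Phi=0$. Then one of the following holds:

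(a) $\tau>1$, $\pi>\mu$, and $\tau-1\le\ell\le3(\pi-\mu)/K$;

(b) $\tau\le1$, $0\le\pi\le\mu$, and $|\ell|\le3(\mu-\pi)/K$, with $W=0$ if $\pi=\mu$;

(c) $\tau\le1$, $\mu-K\eta\le\pi\le0$, $|\ell|\le3\eta$, and $\partial^2\Phi/\partial v^2<0$.

**Proof.** Put $\Theta=1+1/\eta$ and $B=\eta\Theta^2$. Then $a_{k+1}\le\Theta$, and $\gamma_iB=\omega_i(1+\eta)^2<1$ for $i<k$. By (8), $r_i$ has the sign of $p_i-\mu$, and $s_i$ has that of $q_i-\mu$.

We use two further facts. For $2\le i\le k$, equations (8) and (9) give

$$a_i(1+\gamma_{i-1}p_i/K)=a_{i-1}^2+\gamma_{i-1}\mu/K\ge0,$$

and similarly for $b_i$. Hence, for these indices,

$$p_i\ge-KB\ \Rightarrow\ a_i\ge0,\qquad q_i\ge-KB\ \Rightarrow\ b_i\ge0. \tag{14}$$

Also, if $\xi_1\ge2$ and $\xi_{i+1}\ge\xi_i^2-1$ for $1\le i\le k$, then $\frac34\xi_{i+1}\ge(\frac34\xi_i)^2$. Therefore

$$\xi_{k+1}\ge\tfrac43(3/2)^{2^k}>\Theta^2. \tag{15}$$

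*Step 1.* We follow the second chain from $i=k$ down to $i=1$, using (9) and (14) at each index $i\ge2$.

(a) Suppose $q_k>\mu$. Then $v=0$ and $b_k^2>1$. If $b_i^2>1$ and $q_i>\mu$, then $b_i>1$, $q_{i-1}>q_i$, and $b_{i-1}^2>b_i$. Thus

$$b_1^2>1,\qquad\mu<q_k<\dots<q_1.$$

(b) Suppose $0\le q_k\le\mu$. Then $b_k^2\le1$. At each index, $0\le b_i\le1$, $0\le q_{i-1}\le q_i$, and $b_{i-1}^2\le b_i$. Thus

$$b_1^2\le1,\qquad\mu\ge q_k\ge\dots\ge q_1\ge0.$$

(c) Suppose $q_k<0$. Then $v=0$ and $-1\le s_k<0$, so $q_k\ge\mu-K\eta$. The induction used in (b) gives

$$b_1^2\le1,\qquad\mu-K\eta\le q_k\le\dots\le q_1\le0.$$

In this case, $\partial^2\Phi/\partial v^2=2\eta q_k<0$.

*Step 2.* We claim that $b_1>0$. Otherwise $a_1\ge2$, and $p_0=b_1q_1\le K\eta$ in all three cases. If $a_i\ge2$ and $p_{i-1}\le K\eta$, then $p_i\le K\eta$ and $r_i\le\gamma_i\eta\le1$. Hence $a_{i+1}\ge a_i^2-1\ge2$. By (15), this contradicts $a_{k+1}\le\Theta$. The claim follows, and the monotone sequences of Step 1 extend to $q_0=p_0$.

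*Step 3.* In cases (b) and (c), we have $a_1\ge1$ and $p_0\le\mu$. If $a_i\ge1$ and $p_{i-1}\le\mu$, then $p_i$ lies between $0$ and $p_{i-1}$. So $p_i\le\mu$ and $a_{i+1}\ge a_i^2\ge1$. We conclude that $\tau\le1$. All $p_i,q_i$ lie in $[\pi,\mu]\subset[0,\mu]$ in case (b), and in $[\mu-K\eta,0]$ in case (c).

*Step 4.* In case (a), we have $a_1<1$ and $p_0>\mu$. Suppose that $\pi<0$. Since $r_k\ge-\Theta$, we have $|p_k|\le K\eta\Theta$. Descending induction with (14) gives, for $i=k,\dots,1$,

$$p_i\le0,\qquad|a_i|\le\Theta^{2^{i-k-1}},\qquad|p_{i-1}|\le K\eta\Theta\,|a_i\cdots a_k|\le KB.$$

As $a_1p_1=p_0>0$, we get $a_1<0$ and $b_1>2$. Moreover, $q_i\le p_0\le KB$, so $s_i<1$ for $i<k$. By (15), $s_k=b_k^2-1>\Theta^2$. Then $q_k>KB$, a contradiction.

Thus $\pi\ge0$, and (14) shows that all $p_i\ge0$. If $a_i<1$ and $p_{i-1}>\mu$, then $0<a_i<1$, $p_i>p_{i-1}$, and $a_{i+1}<a_i^2<1$. Hence $\tau>1$, and all $p_i,q_i$ lie in $(\mu,\pi]$.

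In each case, the assertions on $\ell$ and $W$ follow from (5), (8), and

$$K\ell=\sum_1^k\omega_i\gamma_i\big[(p_i-\mu)+(q_i-\mu)\big].\qquad\square$$

Fix a level $\bar V\ge\max_Ff$. We call a stationary point *relevant* if $V\le\bar V$ there; when (A2) holds, every stationary point is called relevant. We call it *proper* if $\nabla^2V$ has no negative diagonal entry there. A stationary point that is not proper is a strict saddle, that is, its Hessian has a negative eigenvalue.

At a proper point, case (c) does not occur. Also $\kappa_j\ge0$ for all $j$, by (12) and because $\partial^2V/\partial\nu_j^2=2\kappa_j$ when $\nu_j=0$.

We allow the coefficients of $f$ to range over a bounded set, with common values of $G$, $R$ and $\bar V$. The constants $c_0$ and $C$ below are uniform over this set.

**Lemma 3.2.** Consider a sequence of objectives, parameters and relevant stationary points, with $\alpha\to0$, $\epsilon/\alpha\to0$ and $\eta\le\epsilon^3$. Then $\tau_j\le1+O(\epsilon)$ for all $j$. Along a subsequence, $f$ converges and $(u,\lambda,\mu)\to(\bar u,\bar\lambda,\bar\mu)$, with $\bar u\in F$.

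Let $A=\{j:\bar u_j=1\}$. Eventually, for $1\le j\le n$ with $j\notin A$, we have $\mu_j=0$ and $|d_j|\le\epsilon$; at proper points, also $\pi_j=d_j=0$. Moreover,

$$\|h\|/\epsilon+\|d\|\le C\Big(\|w\|+\sum_{j\notin A}|d_j|\Big). \tag{16}$$

**Proof.** Let $\zeta=(u,\lambda,\nu)$, and let $V_0$ be the sum of the first five terms in (6). Differentiating along the ray through $\zeta$ gives

$$\zeta^T\nabla V_0+\sum_0^n(\tau_j\pi_j+\mu_j\ell_j)=0.$$

Suppose that $\tau^*=\max_j\tau_j>1$. Then $\|\zeta\|^2\le(n+R^2)\tau^*$, so $|\zeta^T\nabla V_0|\le C(\tau^*)^2/\epsilon$. By (5), $\ell_j\ge-1$. By Lemma 3.1, $\tau_j\pi_j\ge-\epsilon$ for every $j$, and $\pi_j\ge K(\tau^*-1)/3$ for a maximizing index. It follows that $\tau^*(\tau^*-1)\le C\epsilon(\tau^*)^2$. This proves the first assertion and gives a convergent subsequence with $\bar u\in[-1,1]^n$.

If $V\le\bar V$ along the sequence, then $\|h\|^2=O(\epsilon)$, because the other terms of (6) are bounded below. Hence $\bar u\in F$. If instead (A2) holds, multiply (10) by $\epsilon/2$ to obtain

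$$(\nabla h\,h)_j+(\epsilon/2)u_j\pi_j=O(\epsilon).$$

Here $\pi_j\ge-\epsilon$, and $\pi_j$ is bounded when $|\bar u_j|<1$. So $\bar u$ is a K–T point of $\|h\|^2$ on the cube, and again $\bar u\in F$.

Lemma 3.1 gives $\ell_j\ge-O(\epsilon^2)$ and $\pi_0\ge-\epsilon$. For $j\notin A$, we have $|\bar u_j|<1$ and

$$\kappa_j\ge(1-\bar u_j)^2-o(1)>0.$$

Hence $\mu_j=0$ and $d_j=u_j\pi_j$. Cases (b) and (c) give the assertions on $\pi_j$ and $d_j$. Finally, (16) follows from (10) and from (2) at $\bar u$, by continuity of $\nabla h$. □

**Theorem 3.2.** There are $c_0,C>0$ such that, under (7), every relevant stationary point has the following properties.

(i) We have $\|u\|_\infty\le1+C\epsilon$, and there is $(\hat\lambda,\hat\mu)$ of norm at most $C$ with

$$\|\nabla f+\nabla h\,\hat\lambda+\hat\mu\|+\|h\|+\|\min(\hat\mu,\mathbf 1-u)\|\le C\sqrt\alpha. \tag{17}$$

(ii) If the point is proper, it is a lift.

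**Proof.** If no constants worked, the counterexamples would form a sequence as in Lemma 3.2. It therefore suffices to prove both statements eventually along the subsequence given there.

(i) Take $\hat\lambda=\lambda+2h/\epsilon$ and $\hat\mu=\mu+d$. By (16), these are bounded and $h=O(\epsilon)$. By (10), the first term in (17) equals $\|2\alpha Hw\|=O(\alpha)$. For the last term, note that

$$\hat\mu_j=u_j\pi_j+2\mu_j(u_j-1).$$

If $\mu_j>0$, then $j\in A$ and $\kappa_j=0$. Hence $(1-u_j)^2=O(\alpha)$ and $\hat\mu_j\ge-O(\sqrt\alpha)$. If $\mu_j=0$, then either $|u_j|\le1$ and $|\hat\mu_j|\le\epsilon$, or $0<u_j-1=O(\epsilon)$ and $\hat\mu_j>0$. This proves (17).

(ii) At a proper point, all $\pi_j\ge0$. Take the inner product of (11) with $\lambda$, and add $\sum\mu_j\kappa_j=0$. With $\chi=\nabla h\,\lambda+\mu$, we get

$$2\alpha\chi^T(\chi+\nabla f)\le-\lambda^Th-\mu^T\beta\le O(\epsilon).$$

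Since $\epsilon/\alpha\to0$, the limit of $\chi$ has norm at most $G$. By (2), $\|(\bar\lambda,\bar\mu)\|\le G/\sigma$. Thus $\tau_0<1$ eventually, and case (b) gives $\pi_0=0$ and $W_0=0$.

Now take the inner product of (10) with $2\alpha w$, and use (11):

$$2\alpha w^T(I+2\alpha H)w=(2/\epsilon)\|h\|^2+\sum_{j\in A}d_j(\beta_j-\kappa_j). \tag{18}$$

Let $j\in A$, so that $u_j>0$. If $\kappa_j>0$, then $\mu_j=0$ and $d_j=u_j\pi_j\ge0$. Hence $d_j\kappa_j\ge0$ always.

The two summands in (13) are both nonnegative in case (a) and both nonpositive in case (b). Therefore $|\pi_j-\mu_j|\le|d_j|$ and $|\ell_j|\le3\epsilon^2|d_j|$. In case (a), $(1-u_j)^2\le u_j^2-1\le\ell_j$. In case (b), $d_j(1-u_j)^2\le0$. In both cases, $d_j\beta_j\le5\epsilon^2d_j^2$.

Eventually $2\alpha\|H\|\le1/2$, and then (16) and (18) give $\alpha\|w\|^2\le C\epsilon\|w\|^2$. So $w=0$, and (16) gives $h=0$ and $d=0$. Consequently, $\pi_j=\mu_j$ and $\mu_j(u_j-1)=0$ for all $j\ge1$. By case (b), $|u_j|\le1$ and $W_j=0$. The point is a lift. □

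The parameters may thus be chosen in order: first $\alpha$, then $\epsilon=c_0\alpha$, and then the least $k\ge4$ with $2^{k-2}\ge3\log_2(1/\epsilon)$.

## 4. Local and Global Optimality Results

The correspondence of local minimizers requires neither strict complementarity nor a second-order condition. We decrease $c_0$ when necessary.

**Theorem 4.1.** Under (7), every lift of a local solution $u^*$ of (Q) is a local minimizer of $V$. If strict complementarity and the second-order sufficient condition hold at $u^*$, then $\nabla^2V$ is positive definite at the lift.

**Proof.** Let $A=\{j:u_j^*=1\}$, and consider points near the lift. The neighborhood may depend on the lift and the parameters, but the constants $C$ do not. Put $D=\sum_1^n\mu_j(1-u_j)^2$.

For $j\in A$, (5) gives $|u_j-(1-\Sigma_j)^{1/2}|\le|\ell_j|$. By (2) and the implicit function theorem, there is $\tilde u\in F$ near $u^*$ such that

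$$\tilde u_j=(1-\Sigma_j)^{1/2}\quad(j\in A),\qquad\|\tilde u-u\|^2\le C\Big(\|h\|^2+\sum W_j\Big). \tag{19}$$

With the other variables held fixed, consider the quadratic function

$$L(u')=f(u')+\lambda^Th(u')+\tfrac12\sum_{j\in A}\mu_j\big((u_j')^2-1+\Sigma_j\big).$$

Its Hessian has norm at most $C$, and $L(\tilde u)=f(\tilde u)$. The $j$th component of $w-\nabla L(u)$ is $\mu_j(1-u_j)$ for $j\in A$ and $\mu_j$ otherwise. For $j\notin A$, both $\mu_j$ and $|\ell_j|$ are at most $(1-u_j)^2$ near the lift. Hence $\|w-\nabla L(u)\|^2\le CD$, and

$$V\ge L(u)+\|h\|^2/\epsilon+\alpha\|w\|^2+D/2+(K/4)\sum W_j.$$

Taylor's formula and Young's inequality give

$$L(u)\ge f(\tilde u)-(\alpha/2)\|w\|^2-D/4-(C/\alpha)\|\tilde u-u\|^2.$$

For small $c_0$, these estimates and (19) yield

$$V\ge f(\tilde u)+(\alpha/2)\|w\|^2+D/4+\|h\|^2+\sum W_j. \tag{20}$$

Since $f(\tilde u)\ge f(u^*)$, the lift is a local minimizer.

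Now make the additional assumptions. For small $c>0$, they also hold for the objective $f-c\sum_{j\in A}(1-u_j)$. Therefore, for some $c'>0$,

$$f(\tilde u)-f(u^*)\ge c'\|\tilde u-u^*\|^2+(c/2)\sum_{j\in A}\Sigma_j.$$

Let $E=V-f(u^*)$. We check that each variable differs from its value at the lift by $O(\sqrt E)$. By (19) and (20), this holds for $u$, for $z_j$ with $j\in A$, and for $\nu_j$ with $j\notin A$. From $w=O(\sqrt E)$ and (2), it holds for $\lambda$ and for $\mu_j$ with $j\in A$. Strict complementarity then gives it for these $\nu_j$. For the remaining $z_j$, including $z_0$, it follows from $W_j\le E$ and Lemma 2.2(ii). Thus $V$ grows quadratically, and its Hessian is positive definite. □

**Theorem 4.2.** Under (7), every relevant local minimizer of $V$ is a lift of a local solution of (Q).

**Proof.** A local minimizer is proper. By Theorem 3.2, it is a lift of a K–T point $u^*$, with multipliers $(\lambda^*,\mu^*)$. For $u'\in F$, let $\hat u$ minimize

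$$f(u)+\|u-u'\|^2/(4\alpha)$$

over $F$. The Lagrangian of (Q) is quadratic in $u$, so

$$f(u)\ge f(u^*)-\tfrac12\|H\|\,\|u-u^*\|^2,\qquad u\in F,$$

with $H$ evaluated at $\lambda^*$. For small $c_0$, we have $2\alpha\|H\|<1$, so $u^*$ is the only minimizer when $u'=u^*$. By compactness, $\hat u\to u^*$ as $u'\to u^*$.

By (A1), $\hat u$ has multipliers $(\hat\lambda,\hat\mu)$ for this auxiliary problem, and they tend to $(\lambda^*,\mu^*)$. They satisfy

$$w=-(\hat u-u')/(2\alpha),\qquad\hat\mu\ge0,\qquad\hat\mu_j(1-\hat u_j)=0.$$

Choose $\hat\nu_j=\pm\hat\mu_j^{1/2}$, and choose $\hat z_j$ with $W_j=0$, using the signs and branches of the given lift. The resulting point tends to the lift. Hence, for $u'$ near $u^*$,

$$f(u^*)\le V=f(\hat u)+\|\hat u-u'\|^2/(4\alpha)\le f(u').\qquad\square$$

We can now state the main result in terms of (P).

**Theorem 4.3.** Assume (H1), and fix $\bar V$ at least as large as the maximum of $f$ on the feasible set. There is a constant $C_1$, depending on the problem and on $\bar V$, with the following property. For each $\delta\in(0,1/4]$, the parameters can be chosen with

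$$k\le\log_2\log_2(1/\delta)+C_1$$

so that the coercive quartic (6), in at most $3n+2k(n+1)$ variables, satisfies:

(i) Every K–T point of (P) has lifts. They are stationary for $V$, and $V=f$ at them.

(ii) The global minimizers of $V$ are exactly the lifts of the global solutions. The local minimizers with $V\le\bar V$ are exactly the lifts of the local solutions.

(iii) At lifts of local solutions satisfying strict complementarity and second-order sufficiency, $\nabla^2V$ is positive definite.

(iv) Every stationary point with $V\le\bar V$ that is not a lift is a strict saddle. Its $x$-part is a $\delta$-K–T point and lies within distance $\delta$ of a K–T point.

If (H2) also holds, the restriction $V\le\bar V$ can be deleted in (ii) and (iv).

**Proof.** Lemma 2.1 and Theorems 3.1, 4.1 and 4.2 give (i), (iii) and the local part of (ii). By coercivity, $V$ has a global minimizer. By (i), its value is at most $\min_Ff\le\bar V$, so it is a lift. Hence $\min V=\min_Ff$, which completes (ii).

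For (iv), apply Theorem 3.2. The point is not proper, so it is a strict saddle. For small $\alpha$, $u$ is close to $F$, where the bounds on $x$ and $y$ are inactive. By (17), the corresponding components of $\hat\mu$ are $O(\sqrt\alpha)$.

Let $\lambda'$ be the last $m$ components of $\hat\lambda$, and let $\mu'$ be those of $\hat\mu$. Up to errors $O(\sqrt\alpha)$, (17) gives

$$y=y(x),\qquad-g(x)=\Gamma(\mathbf 1-t),\qquad\mu'=\Gamma\lambda'.$$

Hence $\min(\lambda',-g(x))=O(\sqrt\alpha)$. The chain rule, with $e(x,y(x))\equiv0$, gives $\nabla f+\nabla g\,\lambda'=O(\sqrt\alpha)$ for the data of (P). So $x$ is an $O(\sqrt\alpha)$-K–T point with a bounded multiplier.

The Łojasiewicz inequality (Ref. 12) states that, if $\phi,\psi$ are continuous semialgebraic functions on a compact semialgebraic set and $\psi$ vanishes wherever $\phi$ does, then $|\psi|\le C|\phi|^\vartheta$ for some $C,\vartheta>0$. Applied to the K–T residual and the distance to the K–T set, it bounds that distance by $O(\alpha^{\vartheta/2})$. It now suffices to take $\alpha$ equal to a small constant times a fixed power of $\delta$, and to choose $\epsilon$ and $k$ as at the end of Section 3. □

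If the data and $X$ are rational, $V$ can be given rational coefficients. Statements (i)–(iii) hold for fixed parameters; only the accuracy in (iv) depends on $\delta$. The coefficients grow like a power of $1/\delta$, and we make no claim about conditioning.

## 5. Examples and Lower Bounds

Two convex examples in one variable, both satisfying (H1) and (H2), show the limits of any improvement of Theorem 4.3(iv).

We use the following fact. A polynomial has finitely many stationary values (Ref. 12), so the stationary points of a coercive polynomial form a bounded set. By a theorem of Krasnosel'skii (see Ref. 13), the gradient then has Brouwer degree one on every bounded open set containing them. The deformation techniques below are standard in real algebraic geometry (Ref. 14).

**Example 5.1.** For $c\in[-1,1]$,

minimize $x^2/2-cx$, subject to $-2\le x\le0$.

The only K–T point is $x^*=\min(c,0)$.

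**Theorem 5.1.** Let $\Psi(c,z)$ be a real polynomial of degree at most $d$ on $R\times R^N$. Suppose that, for each $c\in[-1,1]$, the function $\Psi(c,\cdot)$ is coercive and all its stationary points satisfy $|z_1-\min(c,0)|\le\delta$. Then

$$\delta\ge\exp\big[-10(d+1)^{3N}\big].$$

**Proof.** We may assume $0<\delta<1/8$. For $\rho_0>0$, consider the set of $c\in[1/2,1]$ for which all stationary points have norm at most $\rho_0$. These sets are semialgebraic and increase to $[1/2,1]$. Fix $\rho_0$ so that the set contains a compact subset $E_+$ of measure at least $1/4$. Put

$$E_-=[-1,-1/2],\qquad\xi(z)=z_1^2+(\delta/\rho_0)^2\sum_1^Nz_i^2.$$

At stationary points, $\xi\le2\delta^2$ when $c\in E_+$, and $\xi>1/16$ when $c\in E_-$.

Let $q\in\{d,d+1\}$ be odd. Coercivity gives $d\ge2$, so $D=q^N\ge3$. Consider the system

$$\partial\Psi/\partial z_i+tz_i^q=0,\qquad i=1,\dots,N. \tag{21}$$

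By compactness and homotopy invariance, we can fix a small $t>0$ with the following property for all $\rho\in[4\delta^2,1/16]$. The left side of (21) has no zero on the boundary of the real ellipsoid $\{\xi\le\rho\}$, and its degree there is one for $c\in E_+$ and zero for $c\in E_-$.

The leading terms of (21) in $z$ are $tz_i^q$. Its quotient algebra is therefore free of rank $D$ over the polynomials in $c$. By Stickelberger's theorem (Ref. 14), multiplication by $\xi$ has the characteristic polynomial

$$P(c,Y)=\sum_0^DP_i(c)Y^i=\prod_1^D(Y-\xi_l(c)),$$

where the $\xi_l(c)$ are the values of $\xi$ at the complex solutions, counted with multiplicity. These solutions are $O(1+|c|)$, so each $P_i$ has degree at most $2D$.

Nonreal solutions occur in conjugate pairs. The multiplicity of a real solution has the parity of its local degree, as one sees by splitting it into simple solutions with a small real perturbation. Hence, for $\rho\in[4\delta^2,1/16]$,

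$$\#\{l:|\xi_l(c)|\le\rho\}\ \text{ is odd for }c\in E_+\text{ and even for }c\in E_-. \tag{22}$$

Write $\|P_i\|$ for the maximum modulus on $[-1,1]$. The Remez inequality (Ref. 15) gives

$$\|P_i\|\le(8/|E|)^{2D}\sup_E|P_i|$$

for every $E\subset[-1,1]$ of measure $|E|>0$. With $\Lambda=(64D)^{2D}$, the set where $|P_i|<\|P_i\|/\Lambda$ thus has measure at most $1/(8D)$. Since $P_D=1$, we can choose $c_\pm\in E_\pm$ such that

$$\|P_i\|/\Lambda\le|P_i(c_\pm)|\le\|P_i\|,\qquad i=0,\dots,D. \tag{23}$$

Define

$$J_\pm(s)=\sum_1^D\max\big(s,\log|\xi_l(c_\pm)|\big).$$

Vieta's formulas give $|P_i(c_\pm)|e^{is}\le2^De^{J_\pm(s)}$ for each index $i$. Jensen's formula gives $e^{J_\pm(s)}\le(D+1)\max_i|P_i(c_\pm)|e^{is}$. Together with (23), these yield

$$|J_+(s)-J_-(s)|\le\log\Lambda+2D\log2=2D\log(128D)\le4D^2.$$

The function $J_+-J_-$ is piecewise linear, with at most $2D+1$ pieces. By (22), its slopes on $[\log(4\delta^2),\log(1/16)]$ are odd integers. Each piece of this interval therefore has length at most $8D^2$, and

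$$\log\big(1/(64\delta^2)\big)\le8D^2(2D+1).$$

Since $D\ge3$, this gives $\log(1/\delta)\le10D^3$. □

For fixed degree, accuracy $\delta$ thus requires at least of the order of $\log\log(1/\delta)$ variables. This holds for coefficients of any size, even if exactness of the minimizers is given up.

The function (6) attains this order. In Example 5.1, it has degree four jointly in $c$ and the variables, and the constants of Theorem 3.2 are uniform in $c$. A $\delta$-K–T point solves the example exactly after $c$ and the two bounds are changed by $O(\delta)$. It therefore lies within $O(\delta)$ of $x^*$, uniformly in $c$.

One might still hope to reach $\delta=0$ by a construction that does not depend polynomially on the data. With rational coefficients, this also fails.

**Example 5.2.**

Minimize $x$, subject to $x^2\le2$.

The only K–T point is $x^*=-\sqrt2$.

**Theorem 5.2.** Every coercive polynomial $\Psi$ on $R^N$ with rational coefficients has a real stationary point whose coordinates generate a number field of odd degree. In particular, no coordinate can equal $-\sqrt2$ at all stationary points of $\Psi$.

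**Proof.** The critical values of the complex polynomial map $\nabla\Psi$ lie in a proper algebraic set. Choose a rational vector $b$ outside this set. For all but finitely many $t$, the complex solutions of $\nabla\Psi(z)=tb$ are simple, and hence finite in number. For small $t>0$, they are the values of finitely many distinct convergent Puiseux series with algebraic coefficients.

Let $Z$ be the set of those series that contain no negative power of $t$. Take an open ball containing all real stationary points of $\Psi$. For small $t>0$, the real solutions in this ball are exactly the values of the members of $Z$ with real coefficients. Their number is odd, because the degree is one. The other members of $Z$ occur in conjugate pairs, so $|Z|$ is odd.

The automorphisms of the field of algebraic numbers act on coefficients and permute $Z$. Some orbit has odd size. The constant terms of its members form an orbit $O$ of zeros of $\nabla\Psi$, and $|O|$ divides that size. Thus $|O|$ is odd, and complex conjugation fixes some $z\in O$. This is a real stationary point, and its coordinates generate a field of degree $|O|$. A field of odd degree does not contain $\sqrt2$. □
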